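\documentclass[prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\CE}{W_{\mathrm{CE}}}

\begin{document}

\title{Risk and Reliability in Adversarial Thermodynamics: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arcos, Faist, Sagawa and Oppenheim showed that one family of Szilard-engine protocols optimizes both exponential utility and the probability exponent of reaching a work target. We give a short, self-contained proof in their setting: finitely many outcomes, distinct prior and equilibrium distributions of full support, risk parameter $r>-1$, one protocol repeated over independent rounds, and targets in the range swept out by the family. The method of types and the optimizations over empirical distributions are replaced by Markov's and H\"older's inequalities, applied once for both reliability regimes. No law of large numbers, central limit theorem or large-deviation theorem is used. The argument also gives bounds for every finite number of rounds, and shows that the most reliable protocol is unique.
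\end{abstract}

\maketitle

\textit{Introduction.}
The work delivered by a microscopic engine varies from run to run, so its mean does not settle how the engine should be operated. One may rank protocols by a utility function that expresses an attitude to risk. One may also fix a work target and rank them by the probability of meeting it.

Arcos, Faist, Sagawa and Oppenheim~\cite{AFSO} proved that these two rankings single out the same protocols in a Szilard-type engine modeled on Kelly betting~\cite{Kelly}, and that R\'enyi divergences give the optimal values. For utility, their proof invokes an identity of Ref.~\cite{BLP}. For reliability, it uses the method of types~\cite{Csiszar} to write each exponent as a minimum over empirical distributions. It then solves the resulting problems with a further divergence identity, separately below and above the optimal mean work.

Here we prove the same results without types and without any limit theorem of probability. The upper bounds on probabilities follow from the utility result by Markov's inequality. The lower bounds, where large-deviation theory is normally needed, follow from one observation. Consider $n$ independent copies of a bounded variable with nonnegative mean and positive maximum. If the first copy takes the maximal value, the sum is positive with probability at least $1/n$. This weak estimate suffices, because H\"older's inequality carries it from one distribution to another at the correct exponential cost. It also holds exactly at the threshold, so no approximation of the target is needed.

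Several of our ingredients are known. Our utility step is the computation of Bleuler, Lapidoth and Pfister~\cite{BLP}, completed by a pointwise inequality, and the upper bound on probabilities is Chernoff's~\cite{Chernoff}. Forr\'e~\cite{Forre} combines these two bounds for risk-averse bets against a fixed threshold, and appeals to Cram\'er's theorem for the matching lower bound. Change of measure by H\"older's inequality is developed in Refs.~\cite{ACD,AM}, and Ref.~\cite{JW} also uses that inequality to bound tails from below. The $1/n$ estimate is the easy version of an inequality that Feige~\cite{Feige} proved with a constant in place of $1/n$. Ref.~\cite{CP} avoids the law of large numbers in Cram\'er's theorem by another route, convex duality. Our contribution is to join the $1/n$ estimate to H\"older's inequality, and to reduce both reliability regimes to the resulting lemma.

The phenomenon itself has a longer history. Target probabilities and power utility are dual in portfolio theory~\cite{Stutzer,Pham,HNS}, and Ref.~\cite{ARO} treats this trade-off for gambling. The exponents below are those of binary hypothesis testing~\cite{Hoeffding,HK}, which also governs the reliability of work extraction in resource theories~\cite{WRTT}.

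\textit{The engine and the tilted protocols.}
We use the multilevel model of Ref.~\cite{AFSO} and set $k_BT=1$. Bob fixes an equilibrium distribution $Q$ on a finite set $\mathcal X$, and Charlie draws a state $x$ from a prior $P$. Alice knows $P$ and $Q$ but not $x$. She chooses a distribution $A$, called her protocol, and extracts the work
\begin{equation}
w_A(x)=\ln\frac{A(x)}{Q(x)}.
\end{equation}
For a molecule in a divided box, $Q$ and $A$ list the relative volumes before and after she moves the partition. They are written $Q^B$ and $Q^A$ in Ref.~\cite{AFSO}. Unless stated otherwise, $P$, $Q$ and $A$ have full support and $P\neq Q$.

We write $\av{\cdot}_P$ for the mean under $P$, and
\begin{equation}
D_\alpha(P\|Q)=\frac{1}{\alpha-1}\ln\sum_xP(x)^\alpha Q(x)^{1-\alpha}
\end{equation}
for the R\'enyi divergence. Its limit at $\alpha=1$ is the relative entropy $D(P\|Q)=D_1(P\|Q)$. Given a risk parameter $r>-1$, put $\mu=1/(1+r)$ and define the tilted protocol
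\begin{equation}
G(x)=\frac{P(x)^\mu Q(x)^{1-\mu}}{Z_\mu},
\end{equation}
where $Z_\mu$ normalizes $G$. The results involve four numbers:
\begin{equation}
\begin{aligned}
K&=D(P\|Q), & c&=D_\mu(P\|Q),\\
R&=D(G\|Q), & d&=D(G\|P).
\end{aligned}
\end{equation}
Since $P\ne Q$, we have $R>0$, and $d>0$ whenever $r\neq0$.

\textit{Utility maximization.}
An agent with constant absolute risk aversion $r$ has the utility
\begin{equation}
u_r(w)=\frac{1-e^{-rw}}{r},\qquad u_0(w)=w.
\end{equation}
The certainty equivalent $\CE(A)$ of a protocol is defined by $u_r(\CE(A))=\av{u_r(w_A)}_P$.

\begin{theorem}\label{thm:utility}
For $r>-1$, the protocol $G$ is the unique maximizer of $\av{u_r(w_A)}_P$. Its certainty equivalent and mean work are
\begin{equation}\label{eq:values}
\boxed{\CE(G)=c,\qquad \av{w_G}_P=\mu K+(1-\mu)c.}
\end{equation}
\end{theorem}

The proof, given in the Supplementary Material (SM), averages under $G$ in place of $P$ and uses $u_r(y)\le e^y-1$. The case $r=0$ identifies $K$ as the largest mean work.

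\textit{Reliability of a prescribed yield.}
Now let Alice use the same protocol in $n$ independent rounds, with total work $W_n=\sum_{i=1}^nw_A(x_i)$ and target $nR$. Write $P^n$ for the product distribution, and set
\begin{equation}\label{eq:pn}
p_n(A)=
\begin{cases}
P^n(W_n<nR), & r>0,\\
P^n(W_n\ge nR), & -1<r<0.
\end{cases}
\end{equation}
In the first case $p_n$ is a failure probability, and Alice wants the exponent
\begin{equation}\label{eq:J}
J(A)=\lim_{n\to\infty}-\frac1n\ln p_n(A)\in[0,\infty]
\end{equation}
to be large. In the second it is a success probability, and she wants $J(A)$ to be small.

\begin{theorem}\label{thm:reliability}
\textup{(i)} As $\mu$ runs over $(0,\infty)$, the target $R$ increases strictly through the whole interval $(0,R_\infty)$, and $R=K$ at $\mu=1$. Here $R_\infty=-\ln Q(\mathcal M)$, where $\mathcal M$ is the set of maximizers of $P/Q$.

\textup{(ii)} For $r>-1$ with $r\ne0$,
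\begin{equation}\label{eq:frontier}
\boxed{J(G)=d,\qquad R=c+\frac{\mu}{\mu-1}\,d.}
\end{equation}
Every other protocol has $J(A)<d$ if $r>0$, and $J(A)>d$ if $r<0$.
\end{theorem}

Thus every target in $(0,K)$ is best served by the protocol of a risk-averse agent, and every target in $(K,R_\infty)$ by that of a risk-seeking agent. Theorems~\ref{thm:utility} and~\ref{thm:reliability} are the main results of Ref.~\cite{AFSO}, with the addition that the optimizer in (ii) is unique.

The proof in the SM gives an estimate at finite size. With $g=\min_xG(x)$, for all $n\ge1$ and $q>1$,
\begin{equation}\label{eq:finite}
\boxed{\Big(\frac gn\Big)^{\frac{q}{q-1}}e^{-nD_q(G\|P)}\le p_n(A)\le e^{-nd}.}
\end{equation}
Both inequalities hold for $A=G$. The left one holds for every $A$ when $r>0$, and the right one holds for every $A$ when $-1<r<0$. Neither bound depends on $A$, so Alice cannot improve the exponent by adjusting her protocol to the number of rounds.

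\textit{Conclusions.}
The agreement between utility and reliability in this engine follows from elementary inequalities, and the two reliability regimes differ only in the sign of $r$. The proof also shows how the two criteria are linked: the expected utility is, up to an affine change, the exponential moment that bounds the rare event. As in Ref.~\cite{AFSO}, the reliability statement concerns protocols that stay fixed from round to round, and targets below $R_\infty$.

\appendix
\section*{Supplementary Material}

\section{Maximization of the expected utility}

We prove Theorem~\ref{thm:utility}. Put $v=w_G$. The definitions give $v=\mu\ln(P/Q)-(\mu-1)c$, which rearranges to
\begin{equation}\label{eq:tilt}
\ln\frac PQ=v+r(v-c),\quad\text{that is,}\quad P=G\,e^{r(v-c)}.
\end{equation}
Averaging $\ln(P/Q)$ under $P$, and $\ln(P/G)$ under $G$, yields
\begin{equation}\label{eq:averages}
K=(1+r)\av{v}_P-rc,\qquad d=r(c-R).
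\end{equation}
These are the second formulas in Eqs.~\eqref{eq:values} and~\eqref{eq:frontier}.

Next, $u_r(y)\le e^y-1$, with equality only at $y=0$. Indeed, the difference vanishes at $0$, and its derivative $e^y-e^{-ry}$ has the sign of $y$ because $r>-1$. By Eq.~\eqref{eq:tilt},
\begin{equation}\label{eq:utility}
\begin{aligned}
e^{rc}\big[\av{u_r(w_A)}_P-u_r(c)\big]&=\av{u_r(w_A-v)}_G\\
&\le\av{A/G-1}_G=0.
\end{aligned}
\end{equation}
(For $r=0$ the first equality is just $G=P$ and $c=\av{v}_P$.) Hence $\CE(A)\le c$, with equality exactly when $A=G$. \qed

\section{A finite-size bound on rare events}

\begin{lemma}
Let $\xi:\mathcal X\to\mathbb R$ be not identically zero, and put $S_n=\sum_{i=1}^n\xi(x_i)$. Let $H$ be a distribution with $h=\min_xH(x)>0$ and $\av{\xi}_H\ge0$. Then for all $n\ge1$ and $q>1$,
\begin{equation}\label{eq:lemma}
P^n(S_n>0)\ge\Big(\frac hn\Big)^{\frac q{q-1}}e^{-nD_q(H\|P)}.
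\end{equation}
In particular, $\limsup_n-\frac1n\ln P^n(S_n>0)\le D(H\|P)$.
\end{lemma}

\begin{proof}
The hypotheses force the maximum $M=\xi(x_*)$ of $\xi$ to be positive. Let $E=\{S_n>0\}$, so that $S_n\le nM\,\mathbf 1_E$. Under $H^n$, conditioned on $x_1=x_*$, the mean of $S_n$ is at least $M$. The conditional probability of $E$ is therefore at least $1/n$. By H\"older's inequality,
\begin{align*}
\frac hn\le H^n(E)&=\Big\langle\mathbf 1_E\,\frac{H^n}{P^n}\Big\rangle_{P^n}\\
&\le\Big[P^n(E)\,e^{nD_q(H\|P)}\Big]^{\frac{q-1}q},
\end{align*}
which is Eq.~\eqref{eq:lemma}. For the last claim, let $n\to\infty$ and then $q\downarrow1$.
\end{proof}

\section{Optimal reliability exponents}

We prove Theorem~\ref{thm:reliability}(ii) and Eq.~\eqref{eq:finite}. Take
\begin{equation}
\xi=r(R-w_A).
\end{equation}
This is not identically zero, since $w_A\equiv R>0$ would give $\sum_xA(x)>1$. The event in Eq.~\eqref{eq:pn} is $\{S_n>0\}$ for $r>0$ and $\{S_n\ge0\}$ for $r<0$. In both cases, Markov's inequality and Eq.~\eqref{eq:averages} give
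\begin{equation}\label{eq:upper}
p_n(A)\le\av{e^\xi}_P^{\,n}=e^{-nd}\,e^{nr[c-\CE(A)]}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mean}
\av{\xi}_G=r\av{v-w_A}_G=r\,D(G\|A).
\end{equation}

If $A=G$ or $r<0$, the last factor in Eq.~\eqref{eq:upper} is at most $1$ by Theorem~\ref{thm:utility}. If $A=G$ or $r>0$, then $\av{\xi}_G\ge0$, and the Lemma applies with $H=G$. This proves Eq.~\eqref{eq:finite} in all the stated cases. It follows that $J(G)=d$ and that $G$ is optimal in both regimes.

For uniqueness, let $A\ne G$. If $r<0$, then $\CE(A)<c$, and Eq.~\eqref{eq:upper} gives $J(A)>d$. If $r>0$, then $\av{\xi}_G>0$, so the Lemma still applies with $H=(1-\epsilon)G+\epsilon P$ for small $\epsilon>0$. By convexity, $J(A)\le D(H\|P)\le(1-\epsilon)d<d$. \qed

These bounds hold with either $\liminf$ or $\limsup$ in Eq.~\eqref{eq:J}, so they do not rely on the existence of that limit for $A\ne G$. It does exist. Either all the $p_n$ vanish, or all are positive and $p_{n+m}\ge p_np_m$ by independence. In the latter case, Fekete's lemma ($a_n/n$ converges for every nonnegative subadditive sequence $a_n$) applies to $a_n=-\ln p_n$.

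\section{Range of the work targets}

Theorem~\ref{thm:reliability}(i) is a direct calculation, as in Ref.~\cite{AFSO}. With $\psi(\mu)=\ln Z_\mu$ we have $R=\mu\psi'-\psi$, so
\begin{equation}
\frac{\mathrm dR}{\mathrm d\mu}=\mu\psi''=\mu\operatorname{Var}_G\Big[\ln\frac PQ\Big]>0.
\end{equation}
The protocol $G$ tends to $Q$ as $\mu\to0$, equals $P$ at $\mu=1$, and tends to $Q(\,\cdot\,|\mathcal M)$ as $\mu\to\infty$. The corresponding values of $R$ are $0$, $K$ and $R_\infty$. \qed

\section{Boundary cases of the utility problem}

The following remarks cover the side cases of the utility problem and are not used above.

Theorem~\ref{thm:utility} does not need $P\ne Q$. It also holds when $P$ has zeros, if protocols are allowed zeros too. Equation~\eqref{eq:tilt} is then read on the support of $P$, and the last member of Eq.~\eqref{eq:utility} becomes $A(\operatorname{supp}P)-1\le0$.

For $r\le-1$, Alice maximizes $\sum_xP(x)Q(x)^rA(x)^{-r}$. Since $A(x)^{-r}\le A(x)$, the supremum is $\max_xP(x)Q(x)^r$, approached by concentrating $A$ on a maximizing outcome~\cite{BLP}. For $r<-1$ the formulas~\eqref{eq:values} remain true, but the inequality in Eq.~\eqref{eq:utility} reverses, and $G$ minimizes the expected utility. For every $r$, the certainty equivalent lies between the smallest and largest work values, because $u_r$ is increasing.

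\end{document}
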